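\documentclass{article}

\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[margin={1.5in,1.3in}]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Zd}{\mathbb{Z}^d}
\newcommand{\Td}{\mathbb{T}^d}
\newcommand{\wconv}{\to^{\mathcal{L}}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{A Short Proof of the Donsker Theorem for Multi-Dimensional Periodic Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Deo's theorem that bounded subsets of $B^s_{pq}(\Td)$, $s>\max\{d/2,d/p\}-1$, are Donsker classes for the occupation measure of a periodic diffusion. It\^o's formula, applied to a plane wave divided by the principal symbol of the generator, shows that the $k$-th Fourier coefficient of the empirical process has second moment $O(|k|^{-2})$. Summing over $k$ gives tightness in a Hilbert space, and the theorem follows by continuous mapping. No chaining, entropy bounds, Besov regularity theory or It\^o--Krylov formula are needed.
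\end{abstract}

\section{Introduction}

Let $d\geq2$, let $W$ be a Brownian motion in $\Rd$, and let $X$ solve
\begin{equation}\label{Eq: SDE}
  \ud X_t=b(X_t)\ud t+\sigma(X_t)\ud W_t,\qquad X_0=x_0\in\Rd,
\end{equation}
where $b$ and $\sigma$ are $\Zd$-periodic and $\sigma$ is non-degenerate. Taken modulo $\Zd$, this is a Markov process on the torus $\Td$ with a unique invariant probability measure $\mu$. Its \emph{occupation measure} and \emph{empirical process} are
\begin{equation}\label{Eq: empirical process}
  \hat\mu_T(f):=\frac1T\int_0^Tf(X_t)\ud t,\qquad
  \G_T(f):=\sqrt T\big(\hat\mu_T(f)-\mu(f)\big).
\end{equation}
For a single function $f$, the asymptotic normality of $\G_T(f)$ is classical \cite{Bhattacharya}. A Donsker theorem asserts that the convergence is uniform over a class $\F$.

For scalar diffusions, van der Vaart and van Zanten \cite{vdVvZ} characterised the Donsker classes by means of local time. In higher dimensions, Rohde and Strauch \cite{RohdeStrauch} proved a bracketing theorem, and results for smoothed empirical processes, for stationary reversible diffusions. Deo \cite{Deo}, building on Nickl and Ray \cite{NicklRay}, treated periodic diffusions which need be neither stationary nor reversible, and showed that bounded subsets of $B^s_{pq}$ are Donsker when $s>\max\{d/2,d/p\}-1$. That proof solves the Poisson equation for every $f\in\F$ and estimates the solutions in Besov norms of several orders. It then applies the It\^o--Krylov formula, and controls the resulting martingales by sub-Gaussian chaining and the entropy numbers of Besov embeddings.

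Here we prove the same theorem using only second moments. Each of these classes is bounded in a Sobolev space $H^r$ with $r>d/2-1$, so it is enough to show that $\G_T$ converges in the Hilbert space $H^{-r}$. Tightness there follows at once from
\begin{equation}\label{Eq: key bound}
  \sup_{T\geq1}E|\G_T(e_k)|^2\lesssim|k|^{-2},\qquad
  e_k(x):=e^{2\pi ik\cdot x},\quad k\in\Zd\setminus\{0\}.
\end{equation}
To prove \eqref{Eq: key bound} we do not solve the Poisson equation for $e_k$. The explicit function $-e_k/(2\pi^2|\sigma^\top k|^2)$ solves it up to a uniform error $O(|k|^{-1})$, and an error of this size is absorbed by the usual variance bound for bounded functions.

The ingredients have precedents. The study of an empirical measure through weighted sums of its squared Fourier coefficients goes back at least to Gin\'e \cite{Gine} in the i.i.d.\ case. The closest work for diffusions is that of Wang and Zhu \cite{WangZhu} and, without reversibility, Wang \cite{Wang}. They find Wasserstein-2 asymptotics by expanding $\hat\mu_T$ in eigenfunctions of the symmetric part of the generator, with the help of ultracontractivity and gradient estimates for the semigroup. Our bound \eqref{Eq: key bound} is the counterpart for plane waves of their variance bounds for eigenfunctions. Fourier decay of occupation measures is also used for fractional Brownian motion and related Gaussian processes in \cite{CatellierGubinelli,HarangPerkowski}. Finally, division by the principal symbol is the first step in the standard construction of an elliptic parametrix. Our contribution is to observe that this first step alone gives \eqref{Eq: key bound}, and with it the full theorem of \cite{Deo}.

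\section{Main Results}

\subsection{Definitions \& Notation}

All function spaces are over $\Td$. We write $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$, and set $\overline f:=f-\mu(f)$. For $r\in\R$, the Sobolev space $H^r$ is the separable Hilbert space of real distributions $\xi$ with
\[
  \|\xi\|_{H^r}^2:=\sum_{k\in\Zd}(1+4\pi^2|k|^2)^r\,|\xi(e_k)|^2<\infty .
\]
Trigonometric polynomials are dense in $H^r$. The $L^2$ inner product extends to a duality $\langle\cdot,\cdot\rangle$ between $H^{-r}$ and $H^r$, and the inclusion $H^{-r'}\subset H^{-r}$ is compact for $r'<r$. Besov spaces enter only through the standard continuous embedding \cite[Section 4.3]{GineNickl}
\begin{equation}\label{Eq: embedding}
  B^s_{pq}\subset H^r\qquad\text{for }r<s-\max\Big\{0,\frac dp-\frac d2\Big\}.
\end{equation}
The space of bounded functions on $\F$, with the supremum norm, is $\ell^\infty(\F)$, and $\wconv$ denotes convergence in law as $T\to\infty$. Constants implied by $\lesssim$ depend only on $d$, $b$ and $\sigma$.

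\subsection{Periodic Diffusions; Invariant Measures}

We assume throughout that
\begin{equation}\label{Eq: assumptions}
  b\text{ is Lipschitz},\qquad\sigma\in C^2,\qquad
  a:=\tfrac12\sigma\sigma^\top\geq\lambda I\ \text{ for some }\lambda>0.
\end{equation}
The starting point $x_0$ is arbitrary. Let $P_t$ be the transition kernel of $X$ on $\Td$ and let $L=\sum_{i,j}a_{ij}\partial_i\partial_j+b\cdot\nabla$ be its generator. We use two classical facts.

The first is Doeblin's ergodic theorem. For $t>0$ the kernel $P_t$ has a continuous, strictly positive density on $\Td\times\Td$ \cite[Chapters 1--2]{Friedman}. Consequently $\mu$ exists, is unique and has a bounded density, and there are $K,c>0$ such that
\begin{equation}\label{Eq: Doeblin}
  \|P_tg-\mu(g)\|_\infty\leq Ke^{-ct}\|g\|_\infty
\end{equation}
for all $t\geq0$ and all bounded Borel $g$; see \cite[Chapter 3, Section 3]{BLP}. Invariance gives $\mu(Lv)=0$ for $v\in C^2$.

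The second fact is needed already to state the theorem, and we use it only to identify the limit. By the Fredholm alternative \cite[Part II, Chapter 3]{BJS}, there is a bounded linear map
\[
  L^{-1}:\{f\in L^2:\mu(f)=0\}\to H^2\qquad\text{with }LL^{-1}[f]=f.
\]
(Indeed, $L:H^2\to L^2$ has index zero, its kernel consists of the constants, and $\mu$ annihilates its range.) Hence
\begin{equation}\label{Eq: covariance}
  \Gamma(f,g):=\big\langle\sigma^\top\nabla L^{-1}[\overline f],\,
  \sigma^\top\nabla L^{-1}[\overline g]\big\rangle_\mu
\end{equation}
is a continuous bilinear form on $L^2$.

\subsection{Central Limit Theorems for the Occupation Measure}

The following is Theorem 1 of \cite{Deo}, where it is stated for $b\in C^{1+\beta}$, $\beta>0$.

\begin{theorem}\label{Thm: main}
Let $d\geq2$ and assume \eqref{Eq: assumptions}. Suppose that $\F$ is bounded in $B^s_{pq}$, where $1\leq p,q\leq\infty$ and $s>\max\{d/2,d/p\}-1$. Then
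\[
  \G_T\wconv\G\quad\text{in }\ell^\infty(\F),
\]
where $\G$ is a centred Gaussian process with covariance \eqref{Eq: covariance}, and the law of $\G$ is a tight Borel probability measure on $\ell^\infty(\F)$.
\end{theorem}

\begin{remark}[Versions]\label{Rem: versions}
If $s\leq d/p$, the elements of $\F$ may be unbounded and are defined only almost everywhere. A Lebesgue-null Borel set $N$ has $\mu(N)=E\hat\mu_T(N)=0$, since $\mu$ and the laws of $X_t$, $t>0$, have densities. So different choices of Borel representatives give versions of the same process, and as usual a statement about uncountable suprema refers to a suitable version. Ours is given by \eqref{Eq: empirical process} itself, with the deterministic representatives $f^*$ of the next lemma. Continuous functions represent themselves.
\end{remark}

\begin{lemma}\label{Lemma: representatives}
Let $r>0$. Each $f\in H^r$ has a Borel representative $f^*$ such that $f^*\in L^1(\nu)$ and $\nu(f^*)=\langle\nu,f\rangle$ for all probability measures $\nu\in H^{-r}$. If $f$ is continuous, one may take $f^*=f$.
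\end{lemma}

This is a standard fact of potential theory (cf.\ \cite{AdamsHedberg}); its short proof is recalled in Section \ref{Section: additional}. We deduce Theorem \ref{Thm: main} from a limit theorem for the signed measure $\G_T=\sqrt T(\hat\mu_T-\mu)$.

\begin{proposition}\label{Prop: Hilbert}
Let $d\geq2$ and $r>d/2-1$, and assume \eqref{Eq: assumptions}. Then $\sup_{T\geq1}E\|\G_T\|_{H^{-r}}^2<\infty$, and $\G_T\wconv\G$ in $H^{-r}$, where $\G$ is centred Gaussian with $E\langle\G,f\rangle\langle\G,g\rangle=\Gamma(f,g)$ for $f,g\in H^r$.
\end{proposition}

\subsection{Discussion}

The proof shows where the threshold comes from. For i.i.d.\ observations the Fourier coefficients of the empirical process are of order one, and one needs $\sum_{k\neq0}|k|^{-2r}<\infty$. For a diffusion they are of order $|k|^{-1}$, so one derivative fewer is required.

For $d=2,3$ we may take $r=1$. The centred $1$-Lipschitz functions are bounded in $H^1$, so by Kantorovich--Rubinstein duality we recover the limit law of $\sqrt T\,W_1(\hat\mu_T,\mu)$ found in \cite[Theorem 2]{Deo}, along with the bound $EW_1(\hat\mu_T,\mu)^2\lesssim1/T$. We do not address the range $p<2$, $d/2-1<s\leq d/p-1$, which lies outside Theorem \ref{Thm: main} and is left open in \cite{Deo}.

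\section{Proof of Theorem \ref{Thm: main}}

We start from an elementary consequence of \eqref{Eq: Doeblin}, proved in Section \ref{Section: additional}.

\begin{lemma}\label{Lemma: variance}
For all bounded Borel $g:\Td\to\mathbb C$ and all $T\geq1$,
\[
  E|\G_T(g)|^2\lesssim\|g\|_\mu^2+T^{-1}\|g\|_\infty^2\lesssim\|g\|_\infty^2 .
\]
In particular, $\hat\mu_T(g)\to\mu(g)$ in probability.
\end{lemma}

Let $f$ be bounded and let $v\in C^2$ be arbitrary. Write $f=Lv+(f-Lv)$ and apply the ordinary It\^o formula to $v$. Since $\mu(Lv)=0$, this gives
\begin{equation}\label{Eq: decomposition}
  \G_T(f)=\frac{v(X_T)-v(X_0)}{\sqrt T}
  -\underbrace{\frac1{\sqrt T}\int_0^T\nabla v(X_t)^\top\sigma(X_t)\ud W_t}_{=:M_T(v)}
  +\,\G_T(f-Lv).
\end{equation}
Both halves of the proof consist of choosing $v$ in this identity.

\subsection{Convergence of Marginals}

This step is the usual martingale approximation, as in \cite{Bhattacharya}. We claim that, for every real trigonometric polynomial $f$,
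\begin{equation}\label{Eq: marginals}
  Ee^{i\G_T(f)}\to e^{-\Gamma(f,f)/2}.
\end{equation}
Let $v$ be real and smooth. The quadratic variation of $M_T(v)$ is $Q_T:=\hat\mu_T(|\sigma^\top\nabla v|^2)$. It is uniformly bounded, and tends in probability to $Q(v):=\|\sigma^\top\nabla v\|_\mu^2$. The exponential martingale identity $Ee^{-iM_T(v)+Q_T/2}=1$ therefore yields $Ee^{-iM_T(v)}\to e^{-Q(v)/2}$. As $\G_T(f)=\G_T(\overline f)$, it follows from \eqref{Eq: decomposition} and Lemma \ref{Lemma: variance} that
\[
  \limsup_{T\to\infty}\big|Ee^{i\G_T(f)}-e^{-Q(v)/2}\big|
  \leq\limsup_{T\to\infty}E|\G_T(\overline f-Lv)|
  \lesssim\|\overline f-Lv\|_\mu .
\]
Now let $v$ tend to $L^{-1}[\overline f]$ in $H^2$. The right-hand side tends to zero and $Q(v)\to\Gamma(f,f)$, which proves \eqref{Eq: marginals}.

\subsection{Tightness}

We first prove \eqref{Eq: key bound}. For $k\neq0$ put
\[
  w_k(x):=-\frac1{4\pi^2\,k^\top a(x)k},\qquad v_k:=w_ke_k .
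\]
The functions $k^\top ak/|k|^2$ are bounded below by $\lambda$ and bounded in $C^2$, uniformly in $k$. Hence $\|w_k\|_{C^2}\lesssim|k|^{-2}$. Since $Le_k=(-4\pi^2k^\top ak+2\pi i\,k\cdot b)e_k$, the product rule gives
\[
  Lv_k=e_k+\big(2\pi i\,k\cdot(w_kb+2a\nabla w_k)+Lw_k\big)e_k .
\]
Therefore
\[
  \|v_k\|_\infty\lesssim|k|^{-2},\qquad
  \|\nabla v_k\|_\infty\lesssim|k|^{-1},\qquad
  \|e_k-Lv_k\|_\infty\lesssim|k|^{-1}.
\]
Take $f=e_k$ and $v=v_k$ in \eqref{Eq: decomposition}, which holds for complex functions by linearity. By It\^o's isometry and Lemma \ref{Lemma: variance}, for $T\geq1$,
\[
  E|\G_T(e_k)|^2\lesssim\|v_k\|_\infty^2+\|\nabla v_k\|_\infty^2+\|e_k-Lv_k\|_\infty^2
  \lesssim|k|^{-2}.
\]
This is \eqref{Eq: key bound}. As $\G_T(e_0)=0$, summing over $k$ shows that for every $r'>d/2-1$,
\begin{equation}\label{Eq: Sobolev bound}
  \sup_{T\geq1}E\|\G_T\|_{H^{-r'}}^2\lesssim\sum_{k\neq0}|k|^{-2r'-2}<\infty .
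\end{equation}

Fix $r>d/2-1$. By \eqref{Eq: Sobolev bound}, $\G_T\in H^{-r}$ outside a null event, on which we set it to zero. It is a Borel random element of this separable space because its Fourier coefficients are random variables. Choose $r'\in(d/2-1,r)$. Balls of $H^{-r'}$ are relatively compact in $H^{-r}$, so \eqref{Eq: Sobolev bound} and Markov's inequality show that $(\G_T)_{T\geq1}$ is tight in $H^{-r}$.

\subsection{Conclusion}

\begin{proof}[Proof of Proposition \ref{Prop: Hilbert}]
The moment bound is \eqref{Eq: Sobolev bound}. By Prokhorov's theorem, every sequence $T_n\to\infty$ has a subsequence along which $\G_{T_n}$ converges in law in $H^{-r}$. By \eqref{Eq: marginals}, the limit $\G$ satisfies
\[
  Ee^{i\langle\G,f\rangle}=e^{-\Gamma(f,f)/2}
\]
for real trigonometric polynomials $f$. Both sides are continuous in $f\in H^r\subset L^2$, so the identity holds on all of $H^r$. Thus every subsequential limit has the same law, namely the centred Gaussian law with covariance $\Gamma$.
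\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm: main}]
The condition on $s$ says exactly that $s-\max\{0,d/p-d/2\}>d/2-1$. By \eqref{Eq: embedding}, $\F$ is therefore bounded in $H^r$ for some $r>d/2-1\geq0$, and
\[
  R:H^{-r}\to\ell^\infty(\F),\qquad R\xi:=(\langle\xi,f\rangle)_{f\in\F},
\]
is a bounded linear map. Almost surely, both $\mu$ and $\hat\mu_T=\mu+T^{-1/2}\G_T$ lie in $H^{-r}$. On that event, Lemma \ref{Lemma: representatives} shows that $R\G_T$ is the empirical process $(\G_T(f^*))_{f\in\F}$. By Proposition \ref{Prop: Hilbert} and the continuous mapping theorem, $R\G_T\wconv R\G$ in $\ell^\infty(\F)$. The limit is centred Gaussian with covariance $\Gamma$. Its law is the continuous image of a tight Borel law, and so is tight and Borel.
\end{proof}

\section{Additional Proofs}\label{Section: additional}

\begin{proof}[Proof of Lemma \ref{Lemma: representatives}]
If $f$ is continuous, its Fej\'er means converge to it both uniformly and in $H^r$, so $\nu(f)=\langle\nu,f\rangle$.

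In general, let $J$ be the periodic Bessel kernel, with Fourier coefficients $(1+4\pi^2|k|^2)^{-r/2}$. It is even, non-negative and integrable, being a positive multiple of $\int_0^\infty t^{r/2-1}e^{-t}h_t\ud t$, where $h_t$ is the kernel of $e^{t\Delta}$ on $\Td$. Write $f=J*g$ with $g\in L^2$. Set $f^*(x):=\int J(x-y)g(y)\ud y$ where this converges absolutely, and $f^*(x):=0$ elsewhere. If $\nu\in H^{-r}$ then $J*\nu\in L^2$, so by Tonelli's theorem $\nu(J*|g|)=\langle J*\nu,|g|\rangle<\infty$. The theorems of Fubini and Parseval now give $\nu(f^*)=\langle J*\nu,g\rangle=\langle\nu,f\rangle$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lemma: variance}]
The argument is that of Ibragimov's covariance inequality \cite{Ibragimov}. We may assume that $g$ is real and $\mu(g)=0$. Put $m_u:=\|g\|_\mu^2+Ke^{-cu}\|g\|_\infty^2$. By \eqref{Eq: Doeblin}, $E[g(X_{u+t})^2]\leq m_u$ for all $u,t\geq0$. The measure $|P_t(x,\cdot)-\mu|$ has mass at most $Ke^{-ct}$ and is dominated by $P_t(x,\cdot)+\mu$. The Cauchy--Schwarz inequality for this measure gives
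\[
  (P_tg)^2\leq Ke^{-ct}\big(P_t(g^2)+\|g\|_\mu^2\big),
  \qquad\text{so}\qquad
  E\big[(P_tg)(X_u)^2\big]\leq2Ke^{-ct}m_u .
\]
By the Markov property and Cauchy--Schwarz once more,
\begin{align*}
  E\big[\G_T(g)^2\big]
  &=\frac2T\int_0^T\!\!\int_0^{T-u}E\big[g(X_u)\,(P_tg)(X_u)\big]\ud t\ud u\\
  &\lesssim\frac1T\int_0^Tm_u\ud u\int_0^\infty e^{-ct/2}\ud t
  \;\lesssim\;\|g\|_\mu^2+T^{-1}\|g\|_\infty^2 .\qedhere
\end{align*}
\end{proof}

\begin{thebibliography}{99}

\bibitem{AdamsHedberg}
D.~R. Adams and L.~I. Hedberg.
\emph{Function Spaces and Potential Theory}. Springer, 1996.

\bibitem{BLP}
A.~Bensoussan, J.-L. Lions and G.~Papanicolaou.
\emph{Asymptotic Analysis for Periodic Structures}. North-Holland, 1978.

\bibitem{BJS}
L.~Bers, F.~John and M.~Schechter.
\emph{Partial Differential Equations}. Interscience, 1964.

\bibitem{Bhattacharya}
R.~N. Bhattacharya.
On the functional central limit theorem and the law of the iterated logarithm for Markov processes.
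\emph{Z. Wahrsch. Verw. Gebiete}, 60:185--201, 1982.

\bibitem{CatellierGubinelli}
R.~Catellier and M.~Gubinelli.
Averaging along irregular curves and regularisation of ODEs.
\emph{Stochastic Process. Appl.}, 126:2323--2366, 2016.

\bibitem{Deo}
N.~Deo.
Donsker theorems for occupation measures of multi-dimensional periodic diffusions.
arXiv:2211.08051, 2022.

\bibitem{Friedman}
A.~Friedman.
\emph{Partial Differential Equations of Parabolic Type}. Prentice-Hall, 1964.

\bibitem{Gine}
E.~Gin\'e.
Invariant tests for uniformity on compact Riemannian manifolds based on Sobolev norms.
\emph{Ann. Statist.}, 3:1243--1266, 1975.

\bibitem{GineNickl}
E.~Gin\'e and R.~Nickl.
\emph{Mathematical Foundations of Infinite-Dimensional Statistical Models}.
Cambridge University Press, 2016.

\bibitem{HarangPerkowski}
F.~A. Harang and N.~Perkowski.
$C^\infty$ regularization of ODEs perturbed by noise.
arXiv:2003.05816, 2020.

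\bibitem{Ibragimov}
I.~A. Ibragimov.
Some limit theorems for stationary processes.
\emph{Theory Probab. Appl.}, 7:349--382, 1962.

\bibitem{NicklRay}
R.~Nickl and K.~Ray.
Nonparametric statistical inference for drift vector fields of multi-dimensional diffusions.
\emph{Ann. Statist.}, 48:1383--1408, 2020.

\bibitem{RohdeStrauch}
A.~Rohde and C.~Strauch.
Uniform central limit theorems for multidimensional diffusions.
arXiv:1010.3604, 2010.

\bibitem{vdVvZ}
A.~van der Vaart and H.~van Zanten.
Donsker theorems for diffusions: necessary and sufficient conditions.
\emph{Ann. Probab.}, 33:1422--1451, 2005.

\bibitem{Wang}
F.-Y. Wang.
Convergence in Wasserstein distance for empirical measures of non-symmetric subordinated diffusion processes.
arXiv:2301.08420, 2023.

\bibitem{WangZhu}
F.-Y. Wang and J.-X. Zhu.
Limit theorems in Wasserstein distance for empirical measures of diffusion processes on Riemannian manifolds.
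arXiv:1906.03422, 2019.

\end{thebibliography}

\end{document}
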